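# How Many Questions Does Nondistortionary Belief Elicitation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter wants to learn an expectation that depends on a subject's action, without distorting that action. We determine how much she must ask. The results cover every finite task in which each action is uniquely optimal at some belief, provided the subject sees no feedback or random draw while responding. We first let the subject select his questionnaire from a finite menu. The least number of numerical reports is then exactly the *flag rank*, an integer computed by linear algebra from the regions of beliefs where each action is optimal. Quadratic scores attain this number, and no bounded semialgebraic, or more generally o-minimal, payment rule does better. For a confidence question in a guessing task with $n\ge4$ states, the flag rank is two, whereas one questionnaire per action requires at least $n-2$ questions. We then count all responses, including the choice from the menu. Fix the task, the question and a sufficiently small incentive power. For small tolerances $\varepsilon$ on error and $\eta$ on task regret, the least number of responses is of order $\varepsilon^{-1}\max\{\varepsilon,\sqrt\eta\}^{1-\rho}$, where $\rho$ is a second explicit integer, the *tie rank*.

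## 1. Introduction

Many experiments ask subjects how confident they are in a choice they have just made. A subject guesses a number and reports the chance that the guess is close, or takes a test and reports the chance of a high score. Paying for the accuracy of the report can change the choice, because the subject now values actions whose consequences are easy to predict.

Pęski and Stewart (2025, henceforth PS25) show that few single questions escape this problem. Chen, Wang and Zhang (2026a, henceforth CWZ26) show that supplemental questions always solve it. Their counterfactual scoring rule (CSR) asks what the subject would have answered after each action, and a rank decomposition removes redundant questions. The resulting questionnaire can still be as long as a report of the whole belief. Their necessary conditions concern a robust form of elicitation, with one list of questions per action, under assumptions on the task's adjacency graph. They also suggest accepting some distortion in return for a shorter questionnaire, but do not quantify the exchange.

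This paper determines how much of the burden is unavoidable. We study finite tasks in which every action is uniquely optimal at some belief, and mechanisms that show the subject no feedback or random draw before he finishes responding. We need no robustness, genericity or graph assumption.

Our first main result, Theorem 1, gives the exact number of numerical reports. We let the subject choose among finitely many questionnaires, each with its own side bet. The number of questions needed is then the *flag rank* $\varphi$. To compute it, follow a chain of faces from a vertex up to the region where an action is optimal. Count the steps that cannot be taken without changing the expected answer for some action that is still optimal, and maximize over chains. Ordinary expectation questions with quadratic scores attain $\varphi$. The lower bound holds whatever the reports mean, as long as payments are bounded and tame, for example semialgebraic.

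The economic reason is that counterfactual questions are needed only near ties, and the subject can be paid to say which ties he is near. The saving can be arbitrarily large. After a numerical guess with quadratic loss, two questions suffice for any confidence statistic that is an expectation. The theorem also identifies cases in which little can be saved. The probability of full marks on $I$ true–false items requires at least $2^I-I-1$ numerical reports.

Our second main result, Theorem 2, charges for everything the subject communicates, including his choice of questionnaire. Holding the power of incentives fixed at a small positive level, it gives the least number of responses as a function of the permitted error and the permitted distortion. The bounds match up to constants that depend on the task, the question and the power. Without distortion, accuracy $\varepsilon$ costs $\rho\log_2(1/\varepsilon)+O(1)$ bits, where $\rho\le\varphi$ is the *tie rank*. Theorem 3 shows that ties also govern the cost of eliciting arbitrary continuous statistics.

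Section 2 presents the model and a simple mechanism. Sections 3 and 4 prove that the flag rank is sufficient and necessary. Section 5 treats finite questionnaires and nonlinear statistics, and Section 6 discusses related work.

## 2. Belief Elicitation Problem

A task $(\Theta,A,u)$ has finitely many states and actions, with payoffs $u(a)\in\mathbb R^\Theta$. Let $\Delta$ be the simplex of beliefs and $d=|\Theta|-1$. We identify a vector $x\in\mathbb R^\Theta$ with the function $p\mapsto x\cdot p$. Every affine function on the affine hull $\operatorname{aff}\Delta$ has this form. Write
$$u_a(p)=u(a)\cdot p,\qquad R_a(p)=\max_b u_b(p)-u_a(p),\qquad P_a=\{p\in\Delta:R_a(p)=0\}.$$
Thus $R_a$ is the regret from $a$. For nonempty $B\subseteq A$, let $P_B=\bigcap_{b\in B}P_b$, and call $B$ a *tie set* if $P_B\ne\emptyset$.

As in PS25, each action is uniquely optimal at some belief. Hence $P_a$ is a $d$-dimensional polytope, and the beliefs at which $a$ is uniquely optimal are dense in it.

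The experimenter has a question $Y(a)\in[0,1]^\Theta$ and wants to learn $Y_a(p)=Y(a)\cdot p$ for the chosen action $a$. To avoid a trivial case, some $Y_a$ is nonconstant.

A *mechanism* has a set $M$ of *responses*. A response $\mu$ records everything the subject does. It determines an action $a(\mu)$, a payoff vector $V_\mu\in[0,1]^\Theta$, and the experimenter's estimate $\hat y(\mu)$. Payoffs are probabilities of winning a prize, and any bounded payoffs can be rescaled to this range. Every belief must have an optimal response. The value, loss and error are
$$G(p)=\max_\mu V_\mu(p),\qquad L(\mu,p)=G(p)-V_\mu(p),\qquad e(\mu,p)=Y_{a(\mu)}(p)-\hat y(\mu).$$
The function $G$ is convex and Lipschitz. The model includes deterministic adaptive interviews, whose responses are transcripts. It excludes randomly drawn questions and feedback about the state.

**Definition 1.** A mechanism is *nondistortionary* if, at every $p$, the actions of the optimal responses are exactly those with $R_a(p)=0$. It *elicits* $Y$ if, in addition, every optimal response has zero error.

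We construct mechanisms in a narrow class and prove lower bounds in a wide one.

**Definition 2.** A *menu with $m$ questions* is a finite set of questionnaires. Questionnaire $s$ has an action $a_s$, a side bet $w_s\in\mathbb R^\Theta$, and questions $X_s:\Theta\to\mathbb R^{m_s}$ with $m_s\le m$. The subject picks $s$ and a report $r$ from a compact box containing $X_s(\Theta)$. Up to a common rescaling, he is paid $w_s(\theta)-|r-X_s(\theta)|^2$.

**Definition 3.** A mechanism is *tame with $m$ numerical reports* if $M\subseteq S\times\mathbb R^m$ for a finite set $S$, the label in $S$ determines the action, and $M$ and $\mu\mapsto V_\mu$ are definable in an o-minimal expansion of the real field.

Readers may take "definable" to mean semialgebraic. The definition also admits bounded formulas involving exponentials and logarithms (Wilkie, 1996). Some restriction is needed, since otherwise the digits of one real number could encode the whole belief. In the model of CWZ26, there is one list of questions for each action, and all must be answered truthfully.

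### 2.1 The Shortlist Scoring Rule

The following mechanism shows why a menu helps.

1. The subject chooses an action $a$ and a shortlist $B\ni a$.
2. He answers questions that depend only on $B$, earning a score $W\in[0,1]$.
3. For a fixed $\beta>0$, he is paid, up to rescaling,
$$(|A|+1-|B|)\,u(a,\theta)+\sum_{b\in B}u(b,\theta)+\beta\,(2|B|+W).$$

The task is thus paid by a lottery with $|A|+1$ tickets. Each shortlisted action receives one ticket and earns a bonus. The chosen action receives the remaining tickets.

**Lemma 1.** *Suppose that a best answer exists for every $B$ and $p$. Then the rule is nondistortionary, and every optimal response satisfies $\sum_{b\in B}R_b(p)\le2\beta|A|$. For small $\beta$, only tie sets are chosen as shortlists.*

*Proof.* Up to a term that depends only on $p$, the expected payoff is
$$-(|A|+1-|B|)R_a(p)-\sum_{b\in B}R_b(p)+\beta(2|B|+\mathbb E_pW).$$
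Adding a missing zero-regret action to $B$ gains at least $\beta$. An optimal shortlist therefore contains all zero-regret actions. Given such a shortlist, these are exactly the best choices of $a$. Comparison with the shortlist $\{a\}$ gives the inequality. Finally, if $B$ is not a tie set, then $\sum_{b\in B}R_b$ has a positive minimum on $\Delta$. ∎

Take $W=1-|A|^{-1}\sum_{b\in B}(r_b-Y(b,\theta))^2$ with $r_b\in[0,1]$, and delete the shortlists that are not tie sets. This gives:

**Proposition 1.** *If at most $\omega$ actions are ever tied, then every $Y$ is elicited by a menu with $\omega$ questions.*

## 3. Flag Rank: Sufficiency

### 3.1 Faces, Flags, and Ranks

A *face* is a nonempty face of some polytope $P_a$. This includes $P_a$ itself and faces on the boundary of $\Delta$. Each nonempty $P_B$ is a face of every $P_b$ with $b\in B$. For a face $F$, let
$$A(F)=\{a:F\subseteq P_a\},\qquad y_F(x)=\big(Y(a)\cdot x\big)_{a\in A(F)}\quad(x\in\mathbb R^\Theta).$$
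The linear map $y_F$ lists the counterfactual answers for the actions that are optimal throughout $F$. Write $E\lessdot F$ if $E$ is a facet of $F$, that is, a face of one dimension less.

**Definition 4.** A step $E\lessdot F$ is *critical* if $\dim y_F(E)<\dim y_F(F)$. A *chain* is a sequence $\sigma=(F_0\lessdot\dots\lessdot F_j)$ in which $F_0$ is a point. It is a *flag* if $j=d$, in which case $F_d=P_{a_\sigma}$ for a unique action $a_\sigma$. The *flag rank* $\varphi$ is the largest number of critical steps in a flag. The *tie rank* is $\rho=\max_F\dim y_F(F)$.

By rank–nullity, $E\lessdot F$ is noncritical if and only if
$$y_F(v)=0\ \text{ for some $v$ that is parallel to $F$ but not to $E$.}\tag{1}$$
For each step, fix a vector $v_{E,F}$ parallel to $F$ but not to $E$. If the step is noncritical, choose it as in (1).

Consider a chain $\sigma$ that starts at $F_0=\{p_0\}$ and ends in $F_j$. Each $p\in\operatorname{aff}F_j$ has unique coordinates
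$$p=p_0+\sum_{i=1}^j t_i(p)\,v_i,\qquad v_i=v_{F_{i-1},F_i}.$$
Let $J(\sigma)$ index the critical steps. Since $A(F_j)\subseteq A(F_i)$ for $i\le j$, we have $y_{F_j}(v_i)=0$ for $i\notin J(\sigma)$. Therefore
$$y_{F_j}(p)=y_{F_j}(p_0)+\sum_{i\in J(\sigma)}t_i(p)\,y_{F_j}(v_i).\tag{2}$$
Every face lies on a flag, so $1\le\rho\le\varphi$. For a flag, (2) says that the critical coordinates determine $Y_{a_\sigma}(p)$. These coordinates will be our questions.

### 3.2 Gluing Questionnaires

The side bets come from a standard error bound in the spirit of Hoffman (1952).

**Lemma 2.** *Let $Q$ be a polytope and $\lambda\ge0$ an affine function on $Q$. Let $h$ be Lipschitz on $Q$, with $h\le0$ wherever $\lambda=0$. Then $h\le K\lambda$ for some $K \geq 0$ that depends only on $Q$, $\lambda$, and bounds on $|h|$ and its Lipschitz constant.*

*Proof.* This is clear if $\lambda$ vanishes at all vertices or at none. Otherwise write $p=(1-\tau)p'+\tau p''$, where $p'$ is a mixture of the vertices with $\lambda=0$ and $p''$ is a mixture of the others. Then $h(p)\le\tau\operatorname{Lip}(h)\operatorname{diam}Q$. Also $\lambda(p)$ is at least $\tau$ times the least positive value of $\lambda$ at a vertex. ∎

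For a chain $\sigma$, let $\sigma^-$ be the chain with its last face removed.

**Lemma 3 (Gluing Lemma).** *For each chain $\sigma=(F_0,\dots,F_j)$, let $f_\sigma$ be a Lipschitz function on $\Delta\cap\operatorname{aff}F_j$. Suppose that $f_\sigma=f_{\sigma^-}$ on $F_{j-1}$ whenever $j\ge1$. Then there are affine functions $\ell_\sigma$, one for each flag, such that $H=\max_{\text{flags }\sigma}(f_\sigma+\ell_\sigma)$ satisfies*
$$f_\sigma+\ell_\sigma\le H-R_{a_\sigma}\quad\text{on }\Delta.\tag{3}$$
*At each point of $P_a$, the maximum is attained by a flag with $a_\sigma=a$.*

*Proof.* We first construct affine functions $h_\sigma$ on $\operatorname{aff}\Delta$, for all chains, such that the functions
$$g_F=\max_{\sigma\text{ ends in }F}(f_\sigma+h_\sigma)$$
are consistent: $g_F=g_E$ on $E$ whenever $E$ is a face of $F$. We use induction on $\dim F$, starting with $h_\sigma=0$ at points.

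Let $\sigma$ end with $E\lessdot F$. Choose an affine $\lambda$ that is zero on $E$ and positive on $F\setminus E$. Let $E'$ be any facet of $F$. The zero set of $\lambda$ in $E'$ is $E\cap E'$, which is empty or a common face of $E$ and $E'$. On this set, the induction hypothesis gives
$$f_\sigma+h_{\sigma^-}=f_{\sigma^-}+h_{\sigma^-}\le g_E=g_{E\cap E'}=g_{E'}.$$
Set $h_\sigma=h_{\sigma^-}-K\lambda$. By Lemma 2, for large $K$ we have $f_\sigma+h_\sigma\le g_{E'}$ on every facet $E'$.

Doing this for all chains ending in $F$ gives $g_F\le g_{E'}$ on $E'$. Conversely, every chain ending in $E'$ extends to one ending in $F$, and the extension leaves the values on $E'$ unchanged. Hence $g_F=g_{E'}$ on each facet $E'$, and consistency on smaller faces follows.

Now let $\sigma$ be a flag ending in $P_a$, and let $b\in A$. On $P_b$, the function $u_b-u_a$ equals $R_a$ and vanishes exactly on $P_a\cap P_b$. On that intersection, $f_\sigma+h_\sigma\le g_{P_a}=g_{P_b}$. Lemma 2 gives a constant $K'$, common to all $\sigma$ and $b$, with
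$$f_\sigma+h_\sigma\le g_{P_b}+K'(u_b-u_a)\quad\text{on }P_b.$$
Put $\ell_\sigma=h_\sigma+(K'+1)u_{a_\sigma}$. Then on $P_b$,
$$f_\sigma+\ell_\sigma\le g_{P_b}+(K'+1)u_b-R_a\le H-R_a,$$
which proves (3). Wherever $a$ is uniquely optimal, (3) shows that only flags with $a_\sigma=a$ attain $H$. Such beliefs are dense in $P_a$, so the last claim follows by continuity. ∎

### 3.3 An Optimal Menu

**Proposition 2.** *A menu with $\varphi$ questions elicits $Y$.*

*Proof.* Apply Lemma 3 to $f_\sigma=\sum_{i\in J(\sigma)}t_i^2$. Offer one questionnaire for each flag $\sigma$, with action $a_\sigma$ and questions $X_\sigma=(t_i)_{i\in J(\sigma)}$. Give it the side bet $\ell_\sigma(\theta)+|X_\sigma(\theta)|^2$. The expected payoff from $(\sigma,r)$ is
$$\ell_\sigma(p)+2r\cdot X_\sigma(p)-|r|^2=f_\sigma(p)+\ell_\sigma(p)-|r-X_\sigma(p)|^2.$$
Optimal reports are therefore truthful, and the value function is $H$. By Lemma 3, the menu is nondistortionary. By (2), the truthful report determines $Y_{a_\sigma}(p)$. ∎

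Whenever $Y_{a_\sigma}$ is nonconstant, an invertible affine relabeling of the reports makes $Y(a_\sigma)$ itself the first question.

## 4. Flag Rank: Necessity

### 4.1 Ties and Dimension

The next lemma is a version, for arbitrary mechanisms, of the observation behind the Adjacency Lemma of PS25.

**Lemma 4.** *Suppose a mechanism is nondistortionary and $G$ is affine on a segment $[p,q]$ in a face $F$. For each $b\in A(F)$, some response with action $b$ is optimal at both $p$ and $q$. If the mechanism elicits $Y$, then $y_F(p)=y_F(q)$.*

*Proof.* Some response with action $b$ is optimal at the midpoint. Its loss is affine and nonnegative on the segment and zero at the midpoint, so it is zero throughout. If the mechanism elicits $Y$, the estimate of this response equals both $Y_b(p)$ and $Y_b(q)$. ∎

We use two facts about a nonempty definable set $Z$ (van den Dries, 1998, Chapter 4, Section 1):

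- **(D1)** Definable subsets of $Z$, and images of $Z$ under definable maps, have dimension at most $\dim Z$.
- **(D2)** The closure satisfies $\dim\overline Z=\dim Z$, and $\dim(\overline Z\setminus Z)<\dim Z$.

### 4.2 The Exact Number of Questions

**Theorem 1.** *For every task and question as in Section 2, the following are equivalent:*

1. *$m\ge\varphi$.*
2. *A menu with $m$ questions elicits $Y$.*
3. *A tame mechanism with $m$ numerical reports elicits $Y$.*

*Proof.* Proposition 2 shows that 1 implies 2. Menus are semialgebraic, so 2 implies 3. Assume 3.

For a face $F$, consider the points in its relative interior at which $G|_F$ is differentiable. They are dense in $F$ because $G$ is convex. Let $Z_F$ be the set of tangent affine functions on $\operatorname{aff}F$ at these points. This set is nonempty. It is definable because $G$ is definable and differentiability is a first-order condition.

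At each such point the tangent is the only supporting affine function, so it is the restriction of an optimal $V_\mu$. Thus $Z_F$ is bounded, and $\dim Z_F\le m$ by (D1).

Let $E\lessdot F$, and let $z\in Z_E$ be the tangent at $p$. Choose differentiability points $p_n\to p$ in the relative interior of $F$. Along a subsequence, their tangents converge to some $z'\in\overline{Z_F}$. By continuity, $z'\le G$ on $F$ and $z'(p)=G(p)$. The restriction of $z'$ to $\operatorname{aff}E$ supports $G|_E$ at $p$, so it equals $z$. Hence $Z_E$ lies in the image of $\overline{Z_F}$ under restriction, and
$$\dim Z_E\le\dim Z_F.$$

Suppose now that the step is critical. We claim that $z'\notin Z_F$. Otherwise $z'$ also touches $G$ at a point $q$ in the relative interior of $F$. Convexity gives $G=z'$ on $[p,q]$, and Lemma 4 gives $y_F(q-p)=0$. The vector $q-p$ is parallel to $F$ but not to $E$. By (1) the step is noncritical, a contradiction.

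For a critical step, $Z_E$ therefore lies in the image of $\overline{Z_F}\setminus Z_F$. By (D1) and (D2),
$$\dim Z_E<\dim Z_F.$$
Along any flag, $\dim Z_{F_j}$ starts at zero, never falls, rises at each critical step, and ends at no more than $m$. Hence $\varphi\le m$. ∎

The proof does not use that $Y(a)$ is a single question. Theorem 1 holds for any finite list of target questions, with $y_F$ stacking all of them.

### 4.3 Examples

**Example 1 (Numerical guess).** Let $A=\Theta=\{1,\dots,n\}$ with $n\ge4$, and let $u(a,\theta)=-(a-\theta)^2$. Only neighboring guesses tie. By Proposition 1 and Theorem 1, $\varphi\le2$ for every $Y$. This includes the probability that the guess is within a given distance of the truth, a question of the kind used by Enke and Graeber (2023).

Take $Y(a,\theta)=\mathbf 1\{a=\theta\}$. The tie $F=P_a\cap P_{a+1}$ is the set where $\mathbb E_p\theta=a+\frac12$, and it contains a belief with full support. The vectors $Y(a)$, $Y(a+1)$, $\theta$ and $\mathbf 1$ are linearly independent, so $\rho=\varphi=2$.

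Suppose instead that each action has one list $X_a$ of $m$ questions, including $Y(a)$, as in CWZ26. If $p,q\in F$ and $X_a(p)=X_a(q)$, then one response is optimal at both beliefs. Lemma 4 gives $X_{a+1}(p)=X_{a+1}(q)$. So the questions in $X_{a+1}$ lie in the span of $X_a$, $\theta$ and $\mathbf 1$. By induction, $X_1$, $\theta$ and $\mathbf 1$ span all $n$ indicators. Hence $m\ge n-2$, whatever the payment rule.

**Example 2 (Generic questions).** Fix any task. For Lebesgue-almost every $Y$, we have $\dim y_F(E)=\min\{|A(F)|,\dim E\}$ for all faces $E\subseteq F$. Step $j$ of a flag is then critical exactly when $|A(F_j)|\ge j$, and these steps form an initial segment. Consequently,
$$\varphi=\rho=\max\{j:\text{some $j$ actions are all optimal on a $j$-dimensional set of beliefs}\}.$$
In a multiple-choice task with $n$ options, $j$ actions tie on a set of dimension $n-j$. A generic question therefore needs exactly $\lfloor n/2\rfloor$ reports.

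**Example 3 (True–false test).** Let $A=\Theta=\{-1,1\}^I$ and $u(a,\theta)=\sum_ia_i\theta_i$. A question about which items are correct has an expansion
$$Y(a,\theta)=\sum_{U\subseteq\{1,\dots,I\}}\psi_U\,a_U\theta_U,\qquad a_U=\prod_{i\in U}a_i,\quad\theta_U=\prod_{i\in U}\theta_i.$$
All actions tie when $\mathbb E_p\theta_i=0$ for every $i$. On this face, the moments $\mathbb E_p\theta_U$ with $|U|\ge2$ vary freely near the uniform belief. The matrix $(a_U)$ is invertible, so $\rho$ is at least the number of sets with $|U|\ge2$ and $\psi_U\neq0$. For the probability of full marks, every $\psi_U$ equals $2^{-I}$. Thus $\varphi\ge\rho\ge2^I-I-1$.

**Example 4 (The ranks can differ).** Take three states and two actions $a,b$, which tie on a segment. Let $Y(a)$ be a rescaling of $u(a)-u(b)$, and let $Y_b$ vary along the segment. Then $\rho=1$. Both steps of the flag through an endpoint, the segment and $P_a$ are critical, so $\varphi=2$.

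## 5. More General Cases

### 5.1 Finite Questionnaires and Limited Distortion

Theorem 1 does not charge for the choice of questionnaire, and the menu in Proposition 2 may be long. We now count all responses. We also hold the strength of incentives fixed, since distortion can always be made small by paying almost nothing for reports.

**Definition 5.** A mechanism has *power $c$ at tolerances $(\varepsilon,\eta)$* if, for all responses $\mu$ and beliefs $p$,
$$L(\mu,p)\ge c\,\big(R_{a(\mu)}(p)-\eta\big)\quad\text{and}\quad L(\mu,p)\ge c\,\big(e(\mu,p)^2-\varepsilon^2\big).$$
Let $N_c(\varepsilon,\eta)$ be the least number of responses in such a mechanism.

Optimal responses then have regret at most $\eta$ and absolute error at most $\varepsilon$. Larger errors are punished quadratically, as under a standard scoring rule.

**Theorem 2.** *Fix a task and a single question as in Section 2. There is $c_0>0$ such that, for every $c\in(0,c_0]$, there is $C$ with*
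$$\frac{1}{C}\cdot\frac{1}{\varepsilon\,\max\{\varepsilon,\sqrt\eta\}^{\rho-1}}\ \le\ N_c(\varepsilon,\eta)\ \le\ \frac{C}{\varepsilon\,\max\{\varepsilon,\sqrt\eta\}^{\rho-1}}$$
*for all sufficiently small $\varepsilon>0$ and $\eta\ge0$. When $\eta\le\varepsilon^2$, a nondistortionary mechanism attains the upper bound.*

The proof is in Appendix A. In effect, the subject must convey his own answer to precision $\varepsilon$ and $\rho-1$ further numbers to precision $\max\{\varepsilon,\sqrt\eta\}$. Tolerating regret below $\varepsilon^2$ saves at most a constant factor.

The exponent is $\rho$ even when $\varphi$ is larger. The construction lets counterfactual answers become coarser as the belief moves away from a tie. They coarsen fast enough that the counts at different scales form geometric series, while payoffs remain bounded.

### 5.2 Nonlinear Statistics

Replace $Y_a$ by any continuous function $\Gamma_a:\Delta\to\mathbb R^k$, such as the variance of the payoff from $a$. Let $N(\varepsilon)$ be the least number of responses in a nondistortionary mechanism whose optimal responses have error of norm less than $\varepsilon$. No power is required here.

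For a tie set $B$, consider an ordinary elicitation problem with no task and with beliefs restricted to $P_B$. The subject picks one of finitely many bets, each labeled with estimates of $(\Gamma_b)_{b\in B}$. Let $N_B(\varepsilon)$ be the least number of bets such that, for every optimal bet, all these errors have norm less than $\varepsilon$.

**Theorem 3.** *For every task as in Section 2, all continuous statistics, and every $\varepsilon>0$,*
$$\max_BN_B(\varepsilon)\le N(\varepsilon)\le\sum_B|B|\,N_B(\varepsilon),$$
*where $B$ ranges over tie sets.*

*Proof.* For the lower bound, fix a mechanism and a tie set $B$. Consider a response whose region of optimality $Q$ within $P_B$ is nonempty. The set $Q$ is convex and $G$ is affine on it. For each $b\in B$, some response with action $b$ is optimal at a relative interior point of $Q$, and hence on all of $Q$. Label the original payoff vector with the estimates of these responses. The labeled vectors solve the problem on $P_B$.

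For the upper bound, use the shortlist rule. When $B$ is a tie set, let the subject choose $W$ from a smallest family of bets for $B$, rescaled to $[0,1]$. For other shortlists let $W=0$. By Lemma 1, the rule is nondistortionary, and the other shortlists can be deleted when $\beta$ is small. The remaining responses number $\sum_B|B|N_B(\varepsilon)$.

Suppose that some optimal response has error at least $\varepsilon$ along a sequence $\beta\to0$. Pass to a subsequence with a fixed response and convergent beliefs. By Lemma 1, the limit belief lies in $P_B$. At this belief the chosen bet is still optimal in its family, and its error is still at least $\varepsilon$. This contradicts the choice of the family. ∎

### 5.3 Comparison with CWZ26 and PS25

Both papers attach one list of questions to each action. That list must agree with all its neighbors in the adjacency graph. Restrictions therefore propagate along paths, as in Example 1, and must close up around cycles. CWZ26 express the cycle conditions through Kirchhoff's law. The abstract of a later version (Chen, Wang and Zhang, 2026b) announces that the rank of the question, net of a component spanned by the task payoff, is a tight question budget.

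In our construction each chain inherits its function from a single predecessor, and different chains are combined by the subject's own maximization. No cycle condition arises. This does not conflict with the earlier characterizations, which concern a different class of mechanisms. Example 1 shows that the restriction to one questionnaire per action can account for almost all of the cost.

We do not determine the minimum under that restriction. Nor do we optimize the number of questionnaires in Theorem 1, or the dependence of the constants in Theorem 2 on the task.

## 6. Related Literature

Representing a scoring rule by its convex value function goes back to Savage (1971). Lambert, Pennock and Shoham (2008) introduced elicitation complexity, the number of reports needed to recover a statistic. Frongillo and Kash (2021) developed it and obtained tight bounds for Bayes risks, which correspond to the question $Y=u$. Theorem 1 computes the tame version of this complexity for an optimal action in a finite task together with an arbitrary expectation evaluated at that action. Lambert and Shoham (2009) characterize the finite partitions of beliefs that can be elicited. Theorems 2 and 3 count the cells that such a partition needs in order to be accurate while respecting the task.

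Reichelstein and Reiter (1988) and Fadel and Segal (2009) study the communication that incentives add in other mechanism design problems. Two mathematical ideas used here also have precedents. The count of critical steps along one flag parallels the formula for minimal rank completions of triangular partial matrices (see Woerdeman, 1989). The refinement toward a boundary in Lemma 6 is analogous to the branching constructions of Kohn and Müller (1994).

## Appendix A. Proof of Theorem 2

Let $\delta=\max\{\varepsilon,\sqrt\eta\}$. Implied constants do not depend on $\varepsilon$, $\eta$, or the indices $n,k,i$ below.

### A.1 Lower Bound

Choose a face $F$ and actions $b_1,\dots,b_\rho\in A(F)$ such that the image of $F$ under $(Y_{b_1},\dots,Y_{b_\rho})$ has positive volume in $\mathbb R^\rho$. For each action $b$, fix a belief $\pi_b$ at which $b$ beats every other action by at least a common margin $\gamma>0$. Put $\tau=2\delta^2/\gamma$, which is at most $1/2$ for small $\delta$.

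For $p\in F$ and $b\in A(F)$, let $p^b=(1-\tau)p+\tau\pi_b$. At $p^b$, every other action has regret at least $2\delta^2>\eta$. So every optimal response at $p^b$ uses $b$.

For each response $\mu$, let $Q_\mu$ be the set of $p\in F$ such that $\mu$ is optimal at $p^{b_1}$. These sets cover $F$. Take $p,q\in Q_\mu$, with midpoint $o$. The estimate of $\mu$ is within $\varepsilon$ at both perturbed beliefs, so
$$|Y_{b_1}(p)-Y_{b_1}(q)|\le4\varepsilon.$$

Let $\Lambda_b=G(p^b)+G(q^b)-2G(o^b)$. Then $\Lambda_{b_1}=0$. Payoffs lie in $[0,1]$, so $|G(x^b)-G(x^{b_1})|\le\tau$ for every $x\in F$. Hence $\Lambda_b\le4\tau$ for every $b\in A(F)$.

A response $\nu$ that is optimal at $o^b$ uses $b$ and satisfies $L(\nu,p^b)+L(\nu,q^b)=\Lambda_b$. Its absolute errors at $p^b$ and $q^b$ are therefore at most $(\varepsilon^2+4\tau/c)^{1/2}=O(\delta)$. It follows that $|Y_b(p)-Y_b(q)|=O(\delta)$.

The image of each $Q_\mu$ thus lies in a box of volume $O(\varepsilon\delta^{\rho-1})$. These boxes cover a fixed set of positive volume, which proves the lower bound. ∎

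### A.2 A Convex Function with Few Tangents

**Lemma 5.** *Let $y$ be linear, let $\alpha>0$, and let $g-\alpha|y|^2$ be convex on a convex set $D$. If $z$ minimizes $g$ on $D$, then $g(x)\ge g(z)+\alpha|y(x)-y(z)|^2$ on $D$.*

*Proof.* For $0<\tau<1$,
$$g(z)\le g((1-\tau)z+\tau x)\le(1-\tau)g(z)+\tau g(x)-\alpha\tau(1-\tau)|y(x)-y(z)|^2.$$
Subtract $g(z)$, divide by $\tau$, and let $\tau\to0$. ∎

Call a function $f$ on a polytope *economical* if there is a constant $C$ with the following property. For every integer $n\ge0$, there are at most $C2^{n\rho}$ affine functions, each with Lipschitz constant at most $C$, whose maximum lies between $f-C4^{-n}$ and $f$. We call them a *level-$n$ family*.

An economical function is convex and Lipschitz. By raising each member of a family, we may assume that it touches $f$. The members are then uniformly bounded. Restriction to a smaller polytope, addition of an affine function, and finite maxima all preserve the property.

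**Lemma 6.** *There are an economical function $H$ on $\Delta$ and a constant $\alpha>0$ such that $H-\alpha Y_a^2$ is convex on $P_a$ for every $a$.*

*Proof.* For a chain $\sigma$ ending in $F_j$, let $D_\sigma\subseteq\operatorname{aff}F_j$ be the box $|t_1|,\dots,|t_j|\le T$. Choose one $T$ so large that $D_\sigma\supseteq\Delta\cap\operatorname{aff}F_j$ for all chains. We construct an economical $f_\sigma$ on $D_\sigma$ that extends $f_{\sigma^-}$, such that $f_\sigma-\alpha_\sigma|y_{F_j}|^2$ is convex for some $\alpha_\sigma>0$.

This suffices. The function $H$ from Lemma 3 is then economical. On $P_a$, it is a maximum over flags ending in $P_a$, and $y_{P_a}=Y_a$. So we may take $\alpha=\min_\sigma\alpha_\sigma$.

Start with $f_\sigma=0$ at points. Let $\sigma$ end with $E\lessdot F$. Write $f=f_{\sigma^-}$, $y=y_F$ and $v=v_{E,F}$. Points of $D_\sigma$ have the form $x+tv$, with $x\in D_{\sigma^-}$ and $|t|\le T$. Since $y$ consists of some of the coordinates of $y_E$, there is $\kappa>0$ such that $f-2\kappa|y|^2$ is convex.

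If the step is noncritical, then $y(v)=0$, and $f_\sigma(x+tv)=f(x)$ has the required properties. Suppose that the step is critical, so that $\dim y(\operatorname{aff}E)\le\rho-1$.

*Construction.* Let $(\ell_{k,i})_i$ be a level-$k$ family for $f$, with $\ell_{k,i}$ touching $f$ at $z_{k,i}$. Define
$$q_{k,i}(x)=\ell_{k,i}(x)+\kappa|y(x)-y(z_{k,i})|^2,\qquad f_k=\max_iq_{k,i}.$$
Lemma 5, applied to $f-\ell_{k,i}$, gives
$$f(x)-q_{k,i}(x)\ge\kappa|y(x)-y(z_{k,i})|^2,\qquad f-C4^{-k}\le f_k\le f.\tag{4}$$
Set
$$f_\sigma(x+tv)=t^2+\sup_{k\ge0}\big(f_k(x)+2^{-k/2}|t|\big).\tag{5}$$
By (4), this equals $f$ at $t=0$.

*Convexity.* The function $f_\sigma-t^2-\kappa|y(x)|^2$ is a supremum of convex functions. For small $\alpha_\sigma>0$, the quadratic form $t^2+\kappa|y(x)|^2-\alpha_\sigma|y(x)+ty(v)|^2$ is nonnegative, and hence convex. Adding the two shows that $f_\sigma-\alpha_\sigma|y|^2$ is convex.

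*Counting.* Fix $n$, and let $f^{(n)}$ be (5) with the supremum restricted to $k\le n$. By (4), a term with $k>n$ exceeds the term with $k=n$ by at most $C4^{-n}$. Thus
$$f_\sigma-C4^{-n}\le f^{(n)}\le f_\sigma.$$
Let $Q_{k,i}$ be the set of $(x,t)$ at which the pair $(k,i)$ attains the maximum in $f^{(n)}$. On this set $q_{k,i}=f_k$, so (4) gives
$$|y(x)-y(z_{k,i})|=O(2^{-k}).$$
For $k\ge1$, comparison with level $k-1$ gives
$$(\sqrt2-1)2^{-k/2}|t|\le f_k(x)-f_{k-1}(x)\le C4^{1-k}.$$
Hence $|t|=O(2^{-3k/2})$ on $Q_{k,i}$. This also holds for $k=0$, since $|t|\le T$.

The vector $y(x)$ ranges over an affine space of dimension at most $\rho-1$. So the set $\{(y(x),t):(x,t)\in Q_{k,i}\}$ has a $2^{-n}$-net of size
$$O\big(2^{(n-k)(\rho-1)}(1+2^{n-3k/2})\big).$$
For each net point $(w,t')$ and each sign, take the function
$$q_{k,i}(x)+t^2\pm2^{-k/2}t-\kappa|y(x)-w|^2-(t-t')^2.$$
Its quadratic terms cancel, so it is affine. It has uniformly bounded slope and lies below $f^{(n)}$ on all of $D_\sigma$. At each point of $Q_{k,i}$, one of these functions is within $O(4^{-n})$ of $f^{(n)}$. Their total number is at most a constant times
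$$\sum_{k=0}^n2^{k\rho}\,2^{(n-k)(\rho-1)}\big(1+2^{n-3k/2}\big)=2^{n\rho}\sum_{k=0}^n\big(2^{k-n}+2^{-k/2}\big)=O(2^{n\rho}).$$
Thus $f_\sigma$ is economical. ∎

### A.3 Upper Bound

All payoffs below are bounded independently of $\varepsilon$ and $\eta$. Rescaling them to $[0,1]$ therefore changes the power only by a fixed factor.

*A nondistortionary mechanism.* Take $H$ and $\alpha$ from Lemma 6, and a level-$n$ family $\mathcal L$ for $H$. Offer the responses $(a,\ell)\in A\times\mathcal L$, with payoff $u_a+\ell$. The estimate is $Y_a(z)$, where $z$ minimizes $H-\ell$ on $P_a$. The action and the bet are chosen separately, so the mechanism is nondistortionary. Its loss is
$$L=R_a+\max_{\ell'\in\mathcal L}\ell'-\ell\ \ge R_a.$$

Since $H\ge\ell$, Lemma 5 gives $\alpha e^2\le H-\ell$ on $P_a$. Apply Lemma 2 on each $P_b$, with $\lambda=u_b-u_a$ and $h=\alpha e^2-(H-\ell)$. The bounds on $h$ are uniform in $n$ and $\ell$. So for a fixed $K\ge1$,
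$$\alpha e^2\le KR_a+H-\ell\le KL+C4^{-n}\quad\text{on }\Delta.$$
Choose the least $n\ge0$ with $C4^{-n}\le\alpha\delta^2$, and put $c_1=\min\{1,\alpha/K\}$. The mechanism has $O(\delta^{-\rho})$ responses and satisfies
$$L\ge c_1R_a,\qquad L\ge c_1(e^2-\delta^2).\tag{6}$$
If $\eta\le\varepsilon^2$, then $\delta=\varepsilon$ and we are done.

*Refining the subject's own answer.* Suppose that $\delta=\sqrt\eta>\varepsilon$. After a response $\mu$ as above, let the subject add a correction $\xi\in\varepsilon\mathbb Z\cap[-2\delta,2\delta]$ to the estimate. With $c_2=c_1/4$, pay him an additional
$$c_2\big(2\xi\,(Y(a,\theta)-\hat y(\mu))-\xi^2\big).$$
The expectation of this payment is $c_2(e^2-(e-\xi)^2)$, and the new error is $e-\xi$. There are now $O(\delta^{-\rho}\cdot\delta/\varepsilon)$ responses.

Since $\xi=0$ is always available, the new loss satisfies
$$L'\ge L-c_2e^2+c_2(e-\xi)^2.$$
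By (6), $c_2e^2\le L/4+c_2\delta^2$. Hence
$$L'\ge\tfrac34c_1R_a-c_2\delta^2\ge c_2(R_a-\eta).$$

It remains to check the condition on errors. If $|e|\ge2\delta$, then (6) gives $L\ge c_2e^2$, so $L'\ge c_2(e-\xi)^2$. If $|e|<2\delta$, some permitted correction $\xi'$ is within $\varepsilon$ of $e$. Comparison with $(\mu,\xi')$ then gives $L'\ge c_2((e-\xi)^2-\varepsilon^2)$. Both conditions of Definition 5 hold, which completes the proof. ∎
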